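# One input suffices: global end-to-end guarantees for data-driven control of most bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven controllers for bilinear systems are certified if a robust design problem is feasible, and the certificate is often only regional. We ask when a global certificate exists for a single-input system, and prove that in high dimension it almost always does. Fix any drift matrix from an explicit open set of full measure, however unstable, and draw the bilinear coefficient matrix with independent Gaussian entries. In state dimension $n$, with probability at least $1-C\exp(-cn^{1/24})$, the system is completely controllable and one finite input sequence sends every state to the origin. The constants do not depend on the drift. If the linearization is stabilizable, finitely many noisy samples then yield a bounded static feedback that is certified to be globally exponentially stabilizing and input-to-state stabilizing. The proof has two main ingredients: a necessary and sufficient condition for a generic matrix pencil to contain a vanishing product, and a uniform bound on the probability that a Gaussian pencil has no real eigenvalue.

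## 1 Introduction

Indirect data-driven control estimates a model, bounds the estimation error and designs a controller that tolerates this error. For a linear plant, the last step succeeds with enough data whenever the plant is stabilizable, and almost every plant is. For a discrete-time bilinear plant, the situation is much less clear. Far from the origin, a linear feedback makes the closed loop grow quadratically. A bounded scalar input only selects a matrix from a one-parameter family, all of whose members may be strongly unstable. It is therefore unclear whether global guarantees can be expected for typical plants, even with unlimited data.

**Related works.** Chatzikiriakos et al. (2024) combine finite-sample identification of bilinear systems with robust designs based on linear matrix inequalities (LMIs) and sum-of-squares (SOS) programs. Their guarantees are conditional on feasibility, are regional in general, and concern the noise-free closed loop. The SOS design originates in Strässer et al. (2024), who leave the structural analysis of its feasibility open. Xie et al. (2026) give a set-membership variant, and Sattar et al. (2026) survey the area. Hanna et al. (2026) show that quadratic control Lyapunov functions are restrictive for high-dimensional bilinear models.

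Controllability criteria for discrete-time bilinear systems cover special classes. These include drifts similar to an orthogonal matrix (Tarn et al., 1973), bilinear terms of rank one (Evans and Murthy, 1977), and planar or driftless systems (Tie, 2014a,b). Grüne and Wirth (1998) reduce feedback stabilizability to null controllability under an accessibility condition. None of these results says whether a typical unstable system is controllable.

In continuous time, Jurdjevic and Kupka (1981) obtain controllability from sign conditions in an eigenbasis. For subsemigroups of $\mathrm{SL}_n(\mathbb R)$ with interior, the obstructions are described by flag types and by invariant cones in exterior powers (San Martin and Tonelli, 1995; Castelani et al., 2021). Our criterion is a counterpart of these results for singular products. On the probabilistic side, Edelman et al. (1994) count the real eigenvalues of Gaussian matrices, and Kanzieper et al. (2016) determine how unlikely it is that there are none. We need a bound of the latter type after multiplication by an arbitrary invertible matrix.

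**Contribution.** Our main result, Theorem 3, shows that one Gaussian bilinear actuator controls almost any given drift, with a probability that tends to one uniformly in the drift. It requires no stabilizing constant input, no quadratic Lyapunov function and no bound on the spectral radius. To our knowledge, no earlier result establishes controllability or global stabilizability for most single-input discrete-time bilinear systems. We also characterize exactly which generic systems can be made to forget their initial state (Theorem 5). Finally, we give a data-driven design with a global, noise-tolerant guarantee and prove that it terminates (Theorem 13). We do not obtain polynomial bounds on the control horizon or the sample size.

**Outline.** Section 2 states the problem and the main theorem. Section 3 proves controllability, and Section 4 treats the data-driven design. Section 5 gives an example. The two random matrix estimates are proved in the appendices.

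**Notation.** Vector norms are Euclidean and matrix norms are spectral. The symbols $c,C$ denote positive absolute constants that may change between occurrences. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

We write $\Lambda^rM$ for the matrix of $r\times r$ minors of $M$. The map $\Lambda^r$ is multiplicative, and the eigenvalues (singular values) of $\Lambda^rM$ are the products of $r$ eigenvalues (singular values) of $M$. A *proper cone* is a closed convex cone that spans the space and contains no line.

## 2 Problem setup

Let $n\ge2$ and consider

$$x_+=Ax+u\,(Nx+b)+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$

with unknown $\theta=[A\ \ N\ \ b]$ and process noise $w$. A system with several inputs reduces to (1) by setting all but one of them to zero.

Put $M(u)=A+uN$ and $F_u(x)=M(u)x+ub$. A *word* is a finite, possibly empty, input sequence $\omega=(u_1,\dots,u_\ell)$ of length $|\omega|=\ell$. We write

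$$M_\omega=M(u_\ell)\cdots M(u_1),\qquad F_\omega=F_{u_\ell}\circ\dots\circ F_{u_1}.$$

We call $\omega$ a *reset word* if $M_\omega=0$, and a *deadbeat word* if $F_\omega\equiv0$. The system is *completely controllable* if there is an $\ell$ such that, for all $x,y\in\mathbb R^n$, some word of length $\ell$ satisfies $F_\omega(x)=y$.

The control objective is a bounded static feedback $u=\kappa(x)$ such that, for some $\Gamma>0$ and $\gamma\in(0,1)$, every initial state and every noise sequence satisfy

$$\|x_t\|\le\Gamma\Big(\gamma^t\|x_0\|+\sum_{s=0}^{t-1}\gamma^{t-1-s}\|w_s\|\Big). \tag{2}$$

The bound on $\kappa$ has to depend on the plant. Indeed, if $\sigma_{\min}(A)>1+\|N\|\sup|\kappa|$, then all sufficiently large states diverge.

**Assumption 1.** The eigenvalues of $A$ are simple and nonzero. Two of them have the same modulus only if they are complex conjugates.

This assumption holds on an open set of full measure and is preserved by scaling $A$.

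We call $(A,N)$ *regular* if the following two conditions hold.

- **(R1)** The polynomial $\det M(u)$ has $n$ distinct complex roots.
- **(R2)** For some $\bar u\in\mathbb R$, the matrix $\bar M=M(\bar u)$ is invertible with simple eigenvalues, and the matrices $\bar M^{-t}N\bar M^t$, $0\le t\le n^2-n$, are linearly independent.

**Lemma 2.** *If $A$ satisfies Assumption 1, then $(A,N)$ is regular for almost every $N$.*

*Proof.* Fix $\bar u=1$. Each condition fails only on an algebraic set, so it suffices to find one complex $N$ satisfying it. For (R1), take $N=A\operatorname{diag}(1,\dots,n)$.

For (R2), note that $A$ is not a multiple of the identity. Hence no off-diagonal entry of $S^{-1}AS$ vanishes identically in $S$, and some $S$ makes all of them nonzero. Choose an invertible diagonal matrix $D$ whose ratios $D_{kk}/D_{jj}$, $j\ne k$, are distinct and which differs from the diagonal part of $S^{-1}AS$. Set $N=SDS^{-1}-A$. Conjugation by $\bar M=SDS^{-1}$ has $n^2-n+1$ distinct eigenvalues, and $N$ has a nonzero component in each eigenspace. Independence follows from the Vandermonde determinant. ∎

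**Theorem 3 (main result).** *Let $A$ satisfy Assumption 1, let $b\ne0$, and let $N$ have independent $\mathcal N(0,\sigma_N^2)$ entries with $\sigma_N>0$. With probability at least*

$$1-C\exp(-c\,n^{1/24})$$

*over $N$, the following statements hold.*

1. *The noise-free system is completely controllable and has a deadbeat word.*
2. *If $(A,b)$ is stabilizable, there is a bounded static feedback satisfying (2).*
3. *In that case, for every $\delta\in(0,1)$, Algorithm 1 returns such a feedback from finitely many noisy samples, with probability at least $1-\delta$ over the data.*

The proof is completed at the end of Section 4.

## 3 Reset words and controllability

We first record three consequences of regularity.

**Lemma 4.** *Let $(A,N)$ be regular.*

*(a) If $M(u)$ is singular, it has corank one, and its left and right null vectors $p,q$ satisfy $p^\top Nq\ne0$.*

*(b) In an eigenbasis of $\bar M$, the complex span of the matrices in (R2) contains every matrix unit $E_{jk}$ with $j\ne k$.*

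*(c) For each $1\le r\le n$, the matrices $\Lambda^rM(u)$, $u\in\mathbb R$, have no nontrivial common invariant subspace.*

*Proof.* (a) At a simple root of $\det M(u)$ we have $\operatorname{tr}(\operatorname{adj}(M(u))N)\ne0$. Thus the adjugate is nonzero, the corank is one, and the adjugate is a multiple of $qp^\top$.

(b) Conjugation by $\bar M$ fixes the diagonal matrices and scales each $E_{jk}$. It therefore has at most $n^2-n+1$ eigenspaces. Independence in (R2) forces exactly this number, with a nonzero component of $N$ in each. The span contains these components.

(c) The stabilizer in $\mathrm{GL}_n(\mathbb R)$ of an invariant subspace is a closed subgroup containing every invertible $M(u)$. Differentiating $\bar M^{-t-1}M(u)\bar M^t$ at $\bar u$ shows that its Lie algebra contains $\bar M^{-t-1}N\bar M^t$. By (b), the complexified Lie algebra contains all $E_{jk}$ with $j\neq k$, and hence $\mathfrak{sl}_n(\mathbb C)$. The latter acts irreducibly on $\Lambda^r\mathbb C^n$. ∎

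### 3.1 An exact criterion

Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. We call $r$ a *cut* if $r=n$ or $|\lambda_r|>|\lambda_{r+1}|$. For a cut $r$, factor the real spectral projector belonging to $\lambda_1,\dots,\lambda_r$ as $X_rY_r^\top$, with $Y_r^\top X_r=I_r$. Define

$$\mu_r=\lambda_1\cdots\lambda_r,\qquad \Delta_r(\omega)=\mu_r^{-|\omega|}\det(Y_r^\top M_\omega X_r). \tag{3}$$

On words consisting of zeros, $\Delta_r$ equals one.

**Theorem 5.** *Let $A$ satisfy Assumption 1 and let $(A,N)$ be regular. The following are equivalent.*

*(a) There is a reset word.*

*(b) There are no $r\in\{1,\dots,n\}$ and $s\in\{\pm1\}$ for which the matrices $s\Lambda^rM(u)$, $u\in\mathbb R$, leave a common proper cone invariant.*

*(c) For every cut $r$, some word satisfies $\Delta_r(\omega)<0$.*

*If these conditions fail, there is an $x_0\ne0$ such that, for all large $\lambda$, every solution of $x_+=(\lambda A+uN)x$ starting at $x_0$ satisfies $\|x_t\|\ge2^t\|x_0\|$.*

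*Proof.* Given $r$ and $s$, write $L(u)=s\Lambda^rM(u)$ and $L_\omega=s^{|\omega|}\Lambda^rM_\omega$.

We use the following observation twice. Suppose that $e,f\ne0$ satisfy $f^\top L_\omega e\ge0$ for all words. Then the closed convex cone $\mathcal K$ generated by the vectors $L_\omega e$ is invariant and proper. Indeed, its span is a nonzero invariant subspace, and $\mathcal K\cap(-\mathcal K)$ is an invariant subspace contained in $f^\perp$. Lemma 4(c) applies to both.

**If (a) fails, then (b) fails.** Let $r\ge1$ be the least rank of any $M_\omega$, attained at $\omega_0$. Write $\Lambda^rM_{\omega_0}=ef^\top$. For every word $\omega$, the matrix $M_{\omega_0}M_\omega M_{\omega_0}$ has rank $r$. Hence

$$g(\omega):=f^\top(\Lambda^rM_\omega)e\ne0.$$

The words of length $j$ form the connected set $\mathbb R^j$, so $g$ has a constant sign $s_j$ on them. Concatenation gives $g(\omega\,\omega_0\,\omega')=g(\omega)g(\omega')$. Thus $s_js_k$ depends only on $j+k$, and $s_j=s_0s^j$ with $s=s_0s_1$. The observation applies to $e$ and $s_0f$.

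**If (b) fails, then (a) fails.** Let $\mathcal K$ be an invariant proper cone. Suppose that $L(u)z=0$ for some $z\in\mathcal K\setminus\{0\}$. The difference quotients $L(u+\tau)z/\tau$ lie in $\mathcal K$ for $\tau>0$ and in $-\mathcal K$ for $\tau<0$. Their common limit is therefore zero, so $L(u+\tau)z=O(\tau^2)$. On the other hand,

$$\sigma_{\min}(L(u+\tau))\ge\frac{|\det M(u+\tau)|}{\|M(u+\tau)\|^{n-r}},$$

and by (R1) the right-hand side is at least a positive multiple of $|\tau|$ for small $\tau$. This is a contradiction. Hence every $L(u)$ maps $\mathcal K\setminus\{0\}$ into itself, and no product vanishes.

**If (b) fails, then (c) fails.** A matrix preserving a proper cone has its spectral radius as an eigenvalue (Berman and Plemmons, 1994, Chapter 1, Theorem 3.2). If $r$ were not a cut, the only eigenvalues of $L(0)$ of maximal modulus would be a nonreal conjugate pair. So $r$ is a cut, and $s\mu_r>0$.

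The powers $(L(0)/|\mu_r|)^t$ converge to the rank-one projector $\Pi=\Lambda^r(X_rY_r^\top)$, which therefore preserves $\mathcal K$. By the Cauchy–Binet formula,

$$\Pi L_\omega\Pi=|\mu_r|^{|\omega|}\Delta_r(\omega)\,\Pi.$$

Since $\Pi\mathcal K\ne\{0\}$ and $\mathcal K$ contains no line, $\Delta_r(\omega)\ge0$ for all $\omega$.

**If (c) fails, then (b) fails.** Apply the observation with $s=\operatorname{sign}\mu_r$, $e=\Lambda^rX_r$ and $f=\Lambda^rY_r$.

**Divergence.** Take the cone from the first step. Its generator $e$ is the exterior product of a basis of $E_0=\operatorname{range}M_{\omega_0}$. By (R1), $N$ is invertible. Together with the second step, this shows that $\Lambda^r(v_0A+v_1N)z\ne0$ for all unit vectors $v\in\mathbb R^2$ and $z\in\mathcal K$. By compactness, there is an $a>0$ with

$$\|L(u)z\|\ge a(1+u^2)^{r/2}\|z\|\qquad(u\in\mathbb R,\ z\in\mathcal K).$$

On every subspace $M_\omega E_0$, the $r$ singular values of $M(u)$ thus have product at least $a(1+u^2)^{r/2}$. Each of them is at most $(\|A\|+\|N\|)(1+u^2)^{1/2}$. The smallest is therefore at least some $a'>0$ independent of $u$ and $\omega$. Since $\lambda A+uN=\lambda M(u/\lambda)$, the claim holds for $x_0\in E_0\setminus\{0\}$ and $\lambda\ge2/a'$. ∎

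Theorem 5 is a dichotomy. If $\omega$ resets $(A,N)$, then $\lambda\omega$ resets $(\lambda A,N)$, so the degree of instability is irrelevant. Otherwise, a large enough multiple of the drift defeats every controller for the homogeneous system.

Words of length one give a sufficient test that requires only eigenvalue computations. Condition (c) holds if, for every cut, $(Y_r^\top AX_r)^{-1}Y_r^\top NX_r$ has a simple nonzero real eigenvalue.

### 3.2 Reset words for a Gaussian bilinear term

We verify condition (c) by two estimates. The first treats large cuts. It must hold without any bound on the condition number, because the spectral projectors of $A$ are arbitrary.

**Proposition 6.** *Let $D\in\mathbb R^{r\times r}$ be invertible and let $G\in\mathbb R^{r\times r}$ be standard Gaussian. With probability at least $1-C\exp(-c\,r^{1/6})$, the function $t\mapsto\det(G+tD)$ takes both signs on $(0,\infty)$.*

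*Proof.* See Appendix A. ∎

For small cuts, this probability is not close to one, and we use longer words.

**Proposition 7.** *Let $1\le r\le n^{1/4}$ and $m=\lfloor n^{1/24}\rfloor$. Fix $X,Y\in\mathbb R^{n\times r}$ with orthonormal columns and signs $s_1,\dots,s_m$. If $N\in\mathbb R^{n\times n}$ is standard Gaussian, then with probability at least $1-Ce^{-cm}$ some $k\le m$ satisfies $s_k\det(Y^\top N^kX)<0$.*

*Proof.* See Appendix B. ∎

**Theorem 8.** *In the setting of Theorem 3, the pair $(A,N)$ is regular and has a reset word with probability at least $1-C\exp(-c\,n^{1/24})$.*

*Proof.* Rescaling the inputs, we may take $\sigma_N=1$. Regularity holds almost surely by Lemma 2. Fix a cut $r$, and let $X,Y$ be orthonormal bases of the ranges of $X_r,Y_r$. Then

$$\Delta_r(\omega)=a_r\,\mu_r^{-|\omega|}\det(Y^\top M_\omega X),$$

where $a_r\ne0$ does not depend on $N$.

Suppose that $r>n^{1/4}$. The matrix $D=Y^\top AX$ is invertible, and $G=Y^\top NX$ is standard Gaussian. For $u>0$ we have $\det(D+uG)=u^r\det(G+u^{-1}D)$. By Proposition 6, $\Delta_r$ is negative on some word of length one, except with probability $C\exp(-cn^{1/24})$.

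Suppose that $r\le n^{1/4}$. For the word $(u,\dots,u)$ of length $k$,

$$\lim_{u\to+\infty}u^{-rk}\Delta_r(u,\dots,u)=a_r\mu_r^{-k}\det(Y^\top N^kX).$$

Proposition 7 with $s_k=\operatorname{sign}(a_r\mu_r^{-k})$ makes one of these limits negative, with the same bound on the failure probability.

A union bound over at most $n$ cuts and Theorem 5 finish the proof. ∎

A stretched exponential is the correct form of the bound. If $n$ is even and $A^{-1}N$ has no real eigenvalue, then every $M(u)$ is invertible and there is no reset word. For $A$ close enough to $I$, this event has probability at least $\exp(-C\sqrt n)$ by Kanzieper et al. (2016). The exponent $1/24$ in Theorem 8 is not optimized, but it cannot exceed $1/2$.

### 3.3 From reset words to complete controllability

A reset word sends all states to one point, which need not be the origin. We now show that its existence also makes every target reachable. Let $x^\circ=-N^{-1}b$ be the only state at which the input has no effect.

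**Theorem 9.** *Let $(A,N)$ be regular with a reset word of length $\ell$, and let $Ax^\circ\ne x^\circ$. Then the system is completely controllable in $\ell+n^2-n+3$ steps and has a deadbeat word.*

*Proof.* Let $\mathcal R_t$ be the set reachable from a given state $x$ in exactly $t$ steps. Let $\mathcal C_t$ be the set of all $e\in\mathbb R^n$ having a neighborhood $U$ with $sU\subseteq\mathcal R_t$ for all large $s$. This set is open, and $0\in\mathcal C_t$ implies $\mathcal R_t=\mathbb R^n$.

We use the implicit function theorem in the following form. Suppose that $\Psi(z,\tau)$ is smooth and $\Psi(\cdot,0)$ is a submersion at $z_0$. Then the image under $\Psi(\cdot,\tau)$ of any given neighborhood of $z_0$ contains a fixed ball around $\Psi(z_0,0)$ for all small $\tau$.

**Initialization.** Assume that $h=Nx+b\ne0$, and put $k=n^2-n+1$. Applying the input $sa$ followed by a word $\omega\in\mathbb R^k$ gives

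$$s^{-1}F_\omega(F_{sa}(x))=aM_\omega h+s^{-1}F_\omega(Ax).$$

Consider the partial derivatives of $aM_\omega h$ at $a=1$ and $\omega=(\bar u,\dots,\bar u)$. Up to the invertible factor $\bar M^{k-1}$, they are $\bar Mh$ and the vectors $\bar M^{-t}N\bar M^th$, $0\le t<k$.

In an eigenbasis of $\bar M$, choose a nonzero coordinate $i$ of $h$. By Lemma 4(b), the complex span of the derivatives contains every basis vector other than the $i$-th. The $i$-th coordinate of $\bar Mh$ is also nonzero. The map is therefore a submersion, and $\mathcal C_{k+1}\ne\emptyset$.

**Propagation.** We claim that $M(u)\mathcal C_t\subseteq\mathcal C_{t+1}$ for every $u$. Let $e\in\mathcal C_t$, and note that

$$s^{-1}F_{u'}(se')=M(u')e'+s^{-1}u'b.$$

The derivative of $M(u')e'$ at $(u,e)$ is $[\,Ne\ \ M(u)\,]$. It is onto if $M(u)$ is invertible.

Otherwise, take $p,q$ from Lemma 4(a). Adding a small multiple of $q$ to $e$ keeps $e$ in $\mathcal C_t$, leaves $M(u)e$ unchanged, and achieves $p^\top Ne\ne0$. The derivative is then onto in this case too, which proves the claim.

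**Conclusion.** Propagating along the reset word gives $0\in\mathcal C_{k+1+\ell}$. So every target is reachable in $k+1+\ell$ steps from any $x\ne x^\circ$.

Every state has a successor different from $x^\circ$. For $x=x^\circ$ this holds by hypothesis, and for any other state the successors fill a line. This proves complete controllability. A reset word followed by a word steering its endpoint to zero is a deadbeat word. ∎

## 4 Controller design with end-to-end guarantees

### 4.1 Identification error bound

We use the constant-input experiments of Chatzikiriakos et al. (2024). For each of $u=0$ and $u=1$, draw $T$ independent states from $\mathcal N(0,I)$ and record their successors. The noise vectors are independent of each other and of these states. They are zero-mean sub-Gaussian with known variance proxy $\sigma_w^2$.

Let $\hat\theta=[\hat A\ \ \hat N\ \ \hat b]$ be the least-squares estimate with regressors $\phi=(x,ux,u)\in\mathbb R^{2n+1}$, and let $\Sigma=\sum\phi\phi^\top$. The following bound is standard.

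**Lemma 10.** *With probability at least $1-\delta$,*

$$\|\hat\theta-\theta\|\le\varepsilon(\delta):=2\sigma_w\sqrt{\frac{2\big((3n+1)\log9+\log(1/\delta)\big)}{\lambda_{\min}(\Sigma)}}, \tag{4}$$

*where $\varepsilon(\delta)=\infty$ if $\Sigma$ is singular. If $T\ge C(n+\log(1/\delta))$, then $\lambda_{\min}(\Sigma)\ge T/12$ with probability at least $1-\delta$.*

*Proof.* Write $\hat\theta-\theta=Z\Sigma^{-1/2}$ with $Z=\sum w\phi^\top\Sigma^{-1/2}$. Conditionally on the states, $v^\top Zv'$ is sub-Gaussian with proxy $\sigma_w^2$ for all unit vectors $v,v'$. A union bound over $1/4$-nets of sizes $9^n$ and $9^{2n+1}$ gives (4).

By Vershynin (2010, Theorem 5.39), the empirical second-moment matrix of $(x,1)$ is at least $I/4$ in both experiments, with the stated probability. For $a=(a_1,a_2,a_3)$ this yields

$$a^\top\Sigma a\ge\tfrac T4\big(\|a_1\|^2+\|a_1+a_2\|^2+a_3^2\big)\ge\tfrac T{12}\|a\|^2. \qquad∎$$

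### 4.2 Controller design

We combine a local linear gain with a word, using a minimum of quadratic forms as in min-switching control (Geromel and Colaneri, 2006).

A *certificate of length* $\ell\ge1$ for $(\hat\theta,\varepsilon)$ consists of:

- scalars $\gamma\in(0,1)$, $\eta\in(0,1]$ and $\tau_0,\dots,\tau_\ell>0$;
- a gain $K\in\mathbb R^{1\times n}$ and a word $(u_1,\dots,u_\ell)$;
- a matrix $P_0\succ\eta^{-2}I_n$ and matrices $P_1,\dots,P_\ell\succ0$ of size $n+1$.

These must satisfy

$$2P_1\prec\operatorname{diag}(P_0,1) \tag{5}$$

and, for $0\le j\le\ell$,

$$[\Phi_j\ \ E_j]^\top P_j^+[\Phi_j\ \ E_j]\prec\operatorname{diag}\big(\gamma^2P_j-\tau_j\varepsilon_j^2I,\ \tau_jI_n\big). \tag{6}$$

For $j=0$, the quantities in (6) are

$$\Phi_0=\hat A+\hat bK,\quad E_0=I_n,\quad P_0^+=P_0,\quad \varepsilon_0=\eta\|\hat N\|\|K\|+\varepsilon\sqrt{1+2\|K\|^2}.$$

For $j\ge1$, with $P_{\ell+1}:=\operatorname{diag}(P_0,0)$, they are

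$$\Phi_j=\begin{bmatrix}\hat A+u_j\hat N&u_j\hat b\\0&1\end{bmatrix},\quad E_j=\begin{bmatrix}I_n\\0\end{bmatrix},\quad P_j^+=P_{j+1},\quad\varepsilon_j=\varepsilon\sqrt{1+u_j^2}.$$

Once $\gamma$, $\eta$, $K$ and the word are fixed, these conditions are LMIs.

With $z=(x,1)$, define $V_0(x)=(x^\top P_0x)^{1/2}$ and $V_j(x)=(z^\top P_jz)^{1/2}$ for $1\le j\le\ell$. Let $j(x)$ be the least index minimizing $V_j(x)$, and set

$$\kappa(x)=\begin{cases}Kx,&j(x)=0,\\ u_{j(x)},&j(x)\ge1.\end{cases} \tag{7}$$

**Proposition 11.** *If $\|\hat\theta-\theta\|\le\varepsilon$, then the feedback (7) of any certificate for $(\hat\theta,\varepsilon)$ is bounded and satisfies (2).*

*Proof.* Let $V=\min_jV_j$, $j=j(x)$ and $x'=F_{\kappa(x)}(x)$.

If $j\ge1$, then $(x',1)=\Phi_jz+E_j\rho$ with $\|\rho\|\le\varepsilon_j\|z\|$.

If $j=0$, then (5) gives $V_0^2\le V_1^2\le(V_0^2+1)/2$. Hence $V_0\le1$ and $\|x\|\le\eta\le1$. It follows that $x'=\Phi_0x+\rho$ with $\|\rho\|\le\varepsilon_0\|x\|$. It also follows that $\kappa$ is bounded.

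Evaluating (6) at $(z,\rho)$ or $(x,\rho)$, respectively, gives $V(x')\le\gamma V(x)$. The function $V$ is globally Lipschitz and lies between two positive multiples of $\|x\|$. Therefore $V(x_+)\le\gamma V(x)+\operatorname{Lip}(V)\|w\|$, and iteration gives (2). ∎

**Proposition 12.** *Suppose that $(A,b)$ is stabilizable and that there is a deadbeat word of length $\ell$. Then there is an $\varepsilon_*>0$ such that a certificate of length $\ell$ exists whenever $\|\hat\theta-\theta\|\le\varepsilon\le\varepsilon_*$.*

*Proof.* The inequalities (5) and (6) are strict and continuous in $(\hat\theta,\varepsilon)$, so it suffices to treat $(\theta,0)$. When $\varepsilon_j=0$, a Schur complement shows that (6) holds for large $\tau_j$ provided that $\Phi_j^\top P_j^+\Phi_j\prec\gamma^2P_j$.

By stabilizability, choose $K,\gamma,P_0$ satisfying this inequality for $j=0$. Fix a suitable $\tau_0$, and take $\eta$ so small that (6) holds for $j=0$ with $\varepsilon_0=\eta\|N\|\|K\|$. Scale $(P_0,\tau_0)$ so that $P_0\succ\eta^{-2}I$.

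Use the deadbeat word, and define backwards

$$P_j=\gamma^{-2}\Phi_j^\top P_{j+1}\Phi_j+\alpha I,\qquad\alpha>0.$$

Since $\Phi_\ell\cdots\Phi_1=\operatorname{diag}(0,1)$ is annihilated by $P_{\ell+1}$, we have $P_1=O(\alpha)$. A small $\alpha$ gives (5), and large $\tau_1,\dots,\tau_\ell$ give (6). ∎

### 4.3 End-to-end guarantee

**Algorithm 1.** Given $\sigma_w$ and $\delta$, repeat for $k=1,2,\dots$:

1. Run the two experiments with $T=2^k$.
2. Compute $\hat\theta$ and $\varepsilon=\varepsilon(\delta_k)$ from (4), where $\delta_k=\delta/(2k(k+1))$.
3. If $\varepsilon<\infty$ and there is a certificate of length at most $T$, return (7).

Step 3 asks whether finitely many semialgebraic sets are nonempty. This can be decided, and a point found, by real quantifier elimination (Basu et al., 2006).

**Theorem 13.** *For every system (1), the following holds with probability at least $1-\delta$. Any feedback returned by Algorithm 1 is bounded and satisfies (2). Under the hypotheses of Proposition 12, the algorithm stops no later than the first round $k$ with*

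$$2^k\ge\max\Big\{\ell,\ C\Big(1+\frac{\sigma_w^2}{\varepsilon_*^2}\Big)\Big(n+\log\frac k\delta\Big)\Big\}.$$

*Proof.* Since $2\sum_k\delta_k=\delta$, both conclusions of Lemma 10 hold in all rounds to which they apply, with probability at least $1-\delta$. Proposition 11 gives the first claim. In the stated round, $\varepsilon\le\varepsilon_*$ and $T\ge\ell$, so Proposition 12 provides a certificate. ∎

*Proof of Theorem 3.* The direction of $N^{-1}b$ is uniformly distributed, and $A\ne I$. Hence $Ax^\circ\ne x^\circ$ almost surely. Theorems 8 and 9 give statement 1. Propositions 11 and 12 give statement 2, and Theorem 13 gives statement 3. ∎

## 5 Academic example

Consider

$$A=\begin{bmatrix}3&0\\0&2\end{bmatrix},\qquad N=\begin{bmatrix}0&2\\3&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\end{bmatrix}.$$

Every $M(u)$ has trace $5$, so its spectral radius is at least $5/2$. The pair is regular, with $\bar u=2$. The functions

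$$\Delta_2(u)=1-u^2,\qquad\Delta_1(u,u')=1+\tfrac23uu'$$

both take negative values, so Theorem 5 guarantees a reset word. Since $\Delta_1(u)\equiv1$, words of length one do not suffice in condition (c).

A deadbeat word can be found by hand. The map $F_1$ sends the plane onto the line $\mathbb Rb$, and

$$F_1(F_u(tb))=\big((13+12u)t+5u+1\big)b.$$

Thus $(1,-\tfrac{13}{12},1)$ sends every state to $-\tfrac{53}{12}b$. The word

$$\big(1,\,-\tfrac{13}{12},\,1,\,-\tfrac{677}{576},\,1\big)$$

sends every state to the origin. The pair $(A,b)$ is controllable, so Theorem 13 applies with $\ell=5$.

## 6 Conclusion

For almost every drift, a single Gaussian bilinear actuator makes the system completely controllable with a probability that tends to one as the dimension grows. When the linearization is stabilizable, a bounded, globally stabilizing and noise-tolerant feedback can then be learned and certified from finite data.

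The horizon $\ell$ and the margin $\varepsilon_*$ depend on the plant, and we have not bounded them in terms of $n$. Exponentially many samples can already be necessary for linear plants (Tsiamis et al., 2022). Efficient computation of the word, the sharp exponent in Theorem 8, and non-Gaussian or structured bilinear terms remain open.

## Appendix A. Proof of Proposition 6

The sign of $\det(G+tD)$ is determined by the inner product of its last column with the normal to its other columns. We show that these normals are nearly orthogonal at many values of $t$, so that the signs behave like independent coin flips.

The tool is a comparison with a model in which the normal is drawn first. This follows the general idea of planting; see Achlioptas and Coja-Oghlan (2008).

**Lemma 14.** *Let $r\ge2$, let $S\in\mathbb R^{r\times(r-1)}$ be fixed, and let $G$ be standard Gaussian of the same size. Let $\beta\in[1,r]$ be the unique solution of $\operatorname{tr}(\beta I+SS^\top)^{-1}=1$. Define two laws for a pair $(\nu,H)$.*

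- *Under $\mathbb P$, $H=G+S$ and $\nu$ is a unit vector with $H^\top\nu=0$.*
- *Under the planted law $\tilde{\mathbb P}$, draw $\zeta\sim\mathcal N(0,(\beta I+SS^\top)^{-1})$ independently of $G$, and put $\nu=\zeta/\|\zeta\|$ and $H=(I-\nu\nu^\top)(G+S)$.*

*Then every event $\mathcal E$ invariant under $\nu\mapsto-\nu$ satisfies*

$$\mathbb P(\mathcal E)\le2r\,\tilde{\mathbb P}(\mathcal E)^{1/2}.$$

*Proof.* The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states that, for measurable $\psi\ge0$,

$$\int_{\mathbb R^{r\times(r-1)}}\psi(H)\,dH=\frac12\int_{\mathbb S^{r-1}}\int_{(\nu^\perp)^{r-1}}\psi(H)\,|\det[H\ \ \nu]|\,dH\,d\nu.$$

Insert the Gaussian density and apply the Cauchy–Schwarz inequality to the inner integral. This gives

$$\mathbb P(\mathcal E)\le\frac{\sqrt Q}{2(2\pi)^{(r-1)/2}}\int_{\mathbb S^{r-1}}e^{-\|S^\top\nu\|^2/2}\,\tilde{\mathbb P}(\mathcal E\mid\nu)^{1/2}\,d\nu, \tag{8}$$

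where $Q=\mathbb E\det\big((G+S)^\top(G+S)\big)$.

We have $Q=\mathbb E\det[\,G+S\ \ g\,]^2$ for an additional standard Gaussian column $g$. By orthogonal invariance, we may compute this with $[S\ \ 0]$ replaced by the diagonal matrix of its singular values $\sigma_i$. Expand the determinant in principal minors of the Gaussian matrix. Distinct principal minors are orthogonal in $L^2$, and one of size $j$ has second moment $j!$. Hence

$$Q=\sum_{\mathcal I\subseteq\{1,\dots,r\}}(r-|\mathcal I|)!\prod_{i\in\mathcal I}\sigma_i^2=\int_0^\infty e^{-y}\det(yI+SS^\top)\,dy.$$

The integrand is maximal at $y=\beta$, and its logarithmic derivative is at most $-1/2$ for $y\ge2r$. Therefore

$$Q\le(2r+2)\,e^{-\beta}\det(\beta I+SS^\top).$$

Put $q=\beta+\|S^\top\nu\|^2$. Maximizing $q^{r/2}e^{-q/2}$ shows that

$$e^{-\|S^\top\nu\|^2/2}\le e^{\beta/2}(r/e)^{r/2}q^{-r/2}.$$

The planted density of $\nu$ is $\det(\beta I+SS^\top)^{1/2}q^{-r/2}/|\mathbb S^{r-1}|$. Stirling's bound gives $(r/e)^{r/2}|\mathbb S^{r-1}|\le(2\pi)^{r/2}\sqrt{r/\pi}$. Substituting in (8) and using Jensen's inequality yields $\mathbb P(\mathcal E)\le\sqrt{r(r+1)}\,\tilde{\mathbb P}(\mathcal E)^{1/2}$. ∎

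We also use the following consequence of Laurent and Massart (2000, Lemma 1). For independent standard normal $Z_i$ and weights $a_i\in[0,\bar a]$ with sum $a$,

$$\mathbb P\Big(\sum a_iZ_i^2\notin[a/2,\,2a]\Big)\le2e^{-a/(16\bar a)}. \tag{9}$$

**Choice of the test points.** By adjusting $C$, we may assume that $r$ is large. By orthogonal invariance, take $D=\operatorname{diag}(d_1,\dots,d_r)$ with $d_1\ge\dots\ge d_r>0$. Split off the last columns as $G=[G'\ \ g]$ and $D=[D'\ \ d_re_r]$, and put $H_t=G'+tD'$.

The function

$$\varphi(t)=\sum_{i=1}^{r-1}\frac{t^2d_i^2}{r+t^2d_i^2}$$

increases from $0$ to $r-1$. Let $m=\lfloor r^{1/6}\rfloor$, so that $m^5\le r/8$ for large $r$. Define $0<t_1<\dots<t_m$ by $\varphi(t_k)=km^4$.

Let $\nu_k$ be the unit normal to the columns of $H_{t_k}$ with $\det[H_{t_k}\ \ \nu_k]>0$. Then

$$\operatorname{sign}\det(G+t_kD)=\operatorname{sign}\big(\nu_k^\top g+t_kd_r[\nu_k]_r\big). \tag{10}$$

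We will apply Lemma 14 in dimension $r$ or $r-1$, to shifts with $\sigma_i(S)\le t_md_i$ for all $i$. For any such shift,

$$\tfrac r2\operatorname{tr}\big(\tfrac r2I+SS^\top\big)^{-1}\ge r-1-2\varphi(t_m)\ge\tfrac r2.$$

Together with (9), this gives

$$\tfrac r2\le\beta\le r,\qquad\tilde{\mathbb P}\big(\|\zeta\|^2\notin[\tfrac12,2]\big)\le2e^{-r/32}. \tag{11}$$

**Bounding the offsets.** Since $d_r$ is the smallest diagonal entry, $\varphi(t_k)\le m^5$ implies $t_k^2d_r^2\le4m^5$. Under the planted law for $S=t_kD'$, the Gaussian variable $t_kd_r[\zeta]_r$ has variance $t_k^2d_r^2/\beta\le8/m$. By (11) and Lemma 14,

$$\mathbb P\big(|t_kd_r[\nu_k]_r|>1\big)\le Cre^{-cm}. \tag{12}$$

**Near-orthogonality of the normals.** Fix $k<l$ and write $t=t_k$, $t'=t_l$. We prove that

$$\mathbb P\Big(|\nu_k^\top\nu_l|>\frac1{10m}\Big)\le Cr^2e^{-cm}. \tag{13}$$

Work under the planted law for $(\nu,H_t)$, with $H_{t'}=H_t+(t'-t)D'$. Then

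$$H_{t'}=(I-\nu\nu^\top)(G'+t'D')+\nu y^\top,\qquad y=(t'-t)D'^\top\nu. \tag{14}$$

We first bound from below the quantity

$$J=y^\top\big(I+2t'^2D'^\top D'/r\big)^{-1}y.$$

For $i<r$, write $[\zeta]_i=Z_i/\sqrt{\beta+t^2d_i^2}$. Since $\beta\le r$,

$$J\ge\frac1{2\|\zeta\|^2}\sum_{i<r}a_iZ_i^2,\qquad a_i=\frac{r(t'-t)^2d_i^2}{(r+t^2d_i^2)(r+t'^2d_i^2)}\in[0,1].$$

The function $\varphi(t)/t^2$ decreases, so $t'/t\ge\sqrt{l/k}$. Consequently,

$$\sum_{i<r}a_i=\frac{t'-t}{t'+t}\big(\varphi(t')-\varphi(t)\big)\ge\frac{l-k}{(\sqrt l+\sqrt k)^2}\,m^4\ge\frac{m^3}4.$$

By (9) and (11), $J\ge m^3/32$ except with planted probability $Ce^{-cm}$.

Condition on a $\nu$ with this property; in particular, $y\ne0$. In an orthonormal basis of $\nu^\perp$, the first term of (14) is a square standard Gaussian matrix plus a shift $\tilde S$ with $\tilde S^\top\tilde S\preceq t'^2D'^\top D'$. Rotate its domain so that $y$ points along the first coordinate. Write the resulting square matrix as

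$$[\,g_1+h\ \ \ G_2+S_2\,],$$

where $g_1,G_2$ are independent and standard Gaussian.

Let $\alpha\nu+\tilde\xi$ be a unit normal of $H_{t'}$, with $\tilde\xi\perp\nu$. Since $y\ne0$, we have $\tilde\xi\ne0$. By (14), $\xi=\tilde\xi/\|\tilde\xi\|$ is a unit normal of $G_2+S_2$, and

$$|\alpha|\le\frac{|\xi^\top g_1|}{\|y\|}+\frac{|\xi^\top h|}{\|y\|}. \tag{15}$$

Let $\beta'\ge r/2$ be the parameter of Lemma 14 for $S_2$, and put $v=h^\top(\beta'I+S_2S_2^\top)^{-1}h$. The Schur complement and Woodbury identities give

$$\frac{1+v}{\|y\|^2}=\frac1{y^\top(I+\tilde S^\top\tilde S/\beta')^{-1}y}\le\frac1J\le\frac{32}{m^3}.$$

Since $g_1$ is independent of $G_2$, the first term of (15) is the modulus of a Gaussian variable with variance at most $32/m^3$. It exceeds $1/(20m)$ with probability at most $2e^{-cm}$.

For the second term, apply Lemma 14 to $G_2+S_2$. Under that planted law, $\xi=\zeta'/\|\zeta'\|$, and $\zeta'^\top h/\|y\|$ has variance $v/\|y\|^2\le32/m^3$. By (11) and the lemma, the second term exceeds $1/(20m)$ with conditional probability at most $Cre^{-cm}$.

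Thus $|\alpha|>1/(10m)$ has probability at most $Cre^{-cm}$ under the planted law for $(\nu,H_t)$. Applying Lemma 14 to $H_t$ proves (13).

**Combining the estimates.** Outside an event of probability $Cm^2r^2e^{-cm}$, which depends only on $G'$, two properties hold. All offsets in (10) have modulus at most one, and the Gram matrix of $\nu_1,\dots,\nu_m$ has spectrum in $[0.9,1.1]$.

Condition on such a $G'$. The density of $(\nu_k^\top g)_{k\le m}$ is at most $(11/9)^{m/2}$ times that of $\mathcal N(0,1.1I)$. If the determinant does not take both signs, then by (10) either all these variables are at least $-1$ or all are at most $1$. A standard normal variable is at most $1$ with probability less than $0.842$, so this event has probability at most

$$2\big(0.842\sqrt{11/9}\big)^m\le2\,(0.94)^m.$$

Absorbing the polynomial factors into the exponential completes the proof. ∎

## Appendix B. Proof of Proposition 7

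We may assume that $n$ is large.

**Exposing $N$ along a Krylov sequence.** Put $U_0=X$. For $0\le j<m$, let $G_j=NU_j$, and let $Q_j$ be the orthogonal projector onto the complement of the columns of $U_0,\dots,U_j$. Let $U_{j+1}$ be the orthonormal polar factor of $Q_jG_j$.

The block $U_j$ is determined by $G_0,\dots,G_{j-1}$ and is orthogonal to all earlier blocks. Hence the $G_j$ are independent standard Gaussian matrices. So are the $r\times r$ matrices $Z_j=Y^\top G_j$.

The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Apply this with $t=\sqrt m$ to $Q_jG_j$ and $(I-Q_j)G_j$, conditionally on the earlier blocks, and to $[Z_0\cdots Z_{m-1}]^\top$. Except with probability $Cme^{-m/2}$,

$$\|G_j-\sqrt n\,U_{j+1}\|\le6\sqrt{mr}\quad(0\le j<m),\qquad\|[Z_0\cdots Z_{m-1}]\|\le3\sqrt{mr}. \tag{16}$$

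**Approximating the powers.** Define

$$R=\sum_{j<m}U_{j+1}U_j^\top,\qquad\tilde N=n^{-1/2}\sum_{j<m}G_jU_j^\top.$$

Then $\|R\|\le1$ and $R^jX=U_j$ for $j\le m$. The columns of $N^jX$ lie in the span of $U_0,\dots,U_j$, so $\tilde N^jX=n^{-j/2}N^jX$ for $j\le m$.

On the event (16), we have $\|\tilde N-R\|\le6m\sqrt{r/n}$. For large $n$, this implies $\|\tilde N^j-R^j\|\le12m^2\sqrt{r/n}$ for all $j\le m$. Multiply on the right by $X$ and on the left by $\sqrt n\,Y^\top\tilde N=\sum_{i<m}Z_iU_i^\top$. For $0\le j<m$ and large $n$, we obtain

$$\big\|n^{-j/2}Y^\top N^{j+1}X-Z_j\big\|\le\frac{36\,m^{5/2}r}{\sqrt n}\le\frac{36\,n^{-1/48}}{\sqrt r}\le\frac1{5\sqrt r}. \tag{17}$$

**Independent signs.** By Sankar et al. (2006, Theorem 3.3), $\mathbb P(\sigma_{\min}(Z_j)\le t/\sqrt r)\le2.35\,t$. Negating a row of $Z_j$ preserves its law and its singular values, and reverses the sign of its determinant. The events

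$$\Big\{\sigma_{\min}(Z_j)>\frac1{5\sqrt r},\quad s_{j+1}\det Z_j<0\Big\},\qquad0\le j<m,$$

are therefore independent, and each has probability at least $1/4$. If one of them occurs together with (17), then $s_{j+1}\det(Y^\top N^{j+1}X)<0$. The total failure probability is at most $(3/4)^m+Cme^{-m/2}\le Ce^{-cm}$. ∎
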